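# Curvature, robustness and order dependence of means in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound two non-Euclidean features of means from above and below by local curvature, measured as the slack in the NPC inequality. Consider a Hadamard space in which geodesics extend to lines. The largest distance between the inductive mean and the Fréchet mean of points in a ball is comparable to the radius times the curvature. The largest fraction of outliers that a Fréchet mean can absorb, for the most favourable data and outlier direction, is comparable to the Euclidean fraction plus the curvature of thin triangles. Both statements hold up to universal constants and a bounded change of radius. No smoothness or finite dimension is needed.

We also show that means detect lower curvature bounds. An arbitrary Hadamard space has Alexandrov curvature at least $-\kappa$ if and only if outliers always attract the Fréchet mean at no less than $(1+\kappa\operatorname{Var}/3)^{-1}$ times the Euclidean rate. If geodesics extend, the optimal $\kappa$ is also determined, up to universal factors, by the gap between the two means, and by the asymptotic variance of sample Fréchet means.

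## 1 Introduction

Data such as covariance matrices and trees are often modelled as points of a Hadamard space, that is, a complete metric space of non-positive curvature. Two averages dominate the theory. The Fréchet mean $b_n$ minimizes the sum of squared distances to the data. The inductive mean $S_n$ of Sturm [22] moves a fraction $1/n$ of the way towards each new observation. The first is symmetric in the data, while the second is cheap to update.

For independent, identically distributed data, both means converge at least at the Euclidean rate [5, 15, 20, 22]. Köstenberger and Stark [12] extended such guarantees to heteroscedastic and contaminated data, and Schötz [19] treated robust variants of the Fréchet mean. These upper bounds do not distinguish one Hadamard space from another. The behaviour of means does. On an open book, the Fréchet mean can ignore a positive fraction of the data [9], which is impossible in Euclidean space.

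Köstenberger and Stark therefore asked whether robustness and stickiness can be characterized by local curvature. They also asked whether $d(S_n,b_n)\to0$ for general sequences, and noted that no general estimate of this distance was available.

Earlier work addresses the two ends of the range of geometries.

* On Riemannian manifolds, different notions of mean agree to third order on small sets [6, 11]. Pennec [18] computed the leading effect of curvature on the variance of $b_n$.
* Lower curvature bounds give reverse variance inequalities and flat first-order behaviour at the mean [15, 16, 17, 21].
* At singular points, Lammers, Van and Huckemann [13] described stickiness through directional derivatives on the tangent cone.

We give two-sided estimates that hold at every scale, in smooth and singular spaces alike, and we recover curvature bounds from the behaviour of means. Call a Hadamard space *extendable* if it has more than one point and every geodesic extends, not necessarily uniquely, to a line. Hadamard manifolds, Hilbert spaces and open books are extendable. Our contributions are as follows.

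1. Theorem 1 determines the worst-case size of $d(S_n,b_n)$ in a ball of an extendable space. In particular, $d(S_n,b_n)\to0$ for all bounded sequences only if the space is a Hilbert space.
2. Theorem 2 determines how much contamination the mean can absorb in its most resistant direction, again in extendable spaces. It also gives a curvature lower bound on this amount for every non-degenerate law. Proposition 1 treats the least resistant direction for symmetric noise.
3. Theorem 3 characterizes the bound "curvature $\ge-\kappa$" by the influence of outliers. The constant is sharp, and the Hadamard space is arbitrary.
4. Theorem 4 proves converses to the Riemannian expansions. In an extendable space, uniform third-order agreement of $S_n$ and $b_n$ forces a lower curvature bound. So does an asymptotic variance that is uniformly Euclidean up to fourth order.

Section 4 evaluates the bounds for open books and positive definite matrices.

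## 2 Local Curvature and the Stability of Means

Let $(H,d)$ be a Hadamard space, $B(x,r)$ a closed ball, and $t\mapsto p\oplus_tq$ the geodesic from $p$ to $q$. The NPC inequality says that the *slack*

$$
\Delta_t(z;p,q)=(1-t)d(z,p)^2+t\,d(z,q)^2-t(1-t)d(p,q)^2-d(z,p\oplus_tq)^2
$$

is non-negative. Write $\Delta=\Delta_{1/2}$. For a small triangle in a surface of curvature $-\kappa$, the leading term of $\Delta$ is $\kappa\,\mathrm{area}^2/3$. For $0<s\le r$, define the *local curvature*

$$
K_x(s,r)=\frac1{sr}\sup\bigl\{\Delta(p;z,z'):\ p\in B(x,r),\ z,z'\in B(x,s)\bigr\},\qquad K_x(r)=K_x(r,r).
$$

The triangle inequality gives $\Delta(p;z,z')\le d(p,z\oplus_{1/2}z')\,d(z,z')$, so $0\le K_x(s,r)\le4$.

A *law* is a Borel probability measure with bounded separable support. For $X\sim P$, put $F_P(z)=\mathbb E\,d(X,z)^2$. The Fréchet mean $b(P)$ is the minimizer of $F_P$, and $\operatorname{Var}(P)$ is the minimum. For points $x_1,\dots,x_n$, let $b_n$ be the mean of their empirical law, and set

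$$
S_1=x_1,\qquad S_k=S_{k-1}\oplus_{1/k}x_k .
$$

We use the following standard facts [4, 22].

* The distance between two geodesics is a convex function of time.
* Both $S_n$ and $b_n$ satisfy Jensen's inequality for continuous convex functions.
* The map $b$ is 1-Lipschitz for the 1-Wasserstein distance. Replacing each $x_k$ by $y_k$ moves $S_n$ and $b_n$ by at most $\frac1n\sum_k d(x_k,y_k)$.
* *First variation:* along the unit speed geodesic from $x$ to $q$, the initial derivative of $d(p,\cdot)^2$ is $-2d(x,p)\cos\angle_x(p,q)$.
* *Variance inequality:* the excess $e_P(z)=F_P(z)-\operatorname{Var}(P)-d(z,b(P))^2$ is non-negative.

Two identities follow directly from the definitions:

$$
e_P(z)=\Delta_t(z;p,q)\quad\text{if }P=(1-t)\delta_p+t\delta_q, \tag{1}
$$

$$
e_P(z)+e_P(z')=2\,\mathbb E\,\Delta(X;z,z')\quad\text{if }z\oplus_{1/2}z'=b(P). \tag{2}
$$

We call $p^-$ a *reflection* of $p$ through $x$ if $p\oplus_{1/2}p^-=x$. Reflections exist in extendable spaces.

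The first lemma says that the sides of a triangle with positive slack spread faster than linearly when prolonged.

**Lemma 1.** *Let $\alpha,\beta:[0,T]\to H$ be constant speed geodesics starting at $p$, with $T>1$. Put $\ell(t)=d(\alpha(t),\beta(t))$, and assume $w=\ell(1)>0$. Then*

$$
\ell(t)\ge tw+\frac{2(t-1)}{w}\,\Delta(p;\alpha(1),\beta(1)),\qquad 1\le t\le T.
$$

*Proof.* Let $m$ be the midpoint of $z=\alpha(1)$ and $z'=\beta(1)$. For $t\le1$, the NPC inequality gives

$$
\begin{aligned}
\ell(t)^2&\le2d(\alpha(t),m)^2+2d(\beta(t),m)^2\\
&\le4(1-t)d(p,m)^2+tw^2-2t(1-t)\bigl(d(p,z)^2+d(p,z')^2\bigr).
\end{aligned}
$$

Equality holds at $t=1$. Comparing left derivatives there yields $2w\,\ell'(1^-)\ge2w^2+4\Delta(p;z,z')$. The claim follows from the convexity of $\ell$. ∎

Let $D_x(r)$ be the supremum of $d(S_n,b_n)$ over all $n$ and all $x_1,\dots,x_n\in B(x,r)$.

**Theorem 1.** *Let $H$ be extendable. For all $x\in H$ and $r>0$,*

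$$
\frac r{36}\,K_x(r/3)\ \le\ D_x(r)\ \le\ 7r\,K_x(3r).
$$

*The lower bound already holds for the supremum over lists of six points. Moreover, some infinite sequence in $B(x,r)$ has $\limsup_n d(S_n,b_n)=D_x(r)$.*

*Proof.* We begin with the upper bound. Let $M=9r^2K_x(3r)$, the supremum of $\Delta$ over triples in $B(x,3r)$.

Take $p,q\in B(x,r)$ and $z\in B(x,3r)$. Extend $\gamma(t)=p\oplus_tq$ to $[-1,2]$; the extension stays in $B(x,3r)$. The function $\phi(t)=d(z,\gamma(t))^2-t^2d(p,q)^2$ is convex. Hence, for $0<t<1$,

$$
\begin{aligned}
\frac{\Delta_t(z;p,q)}{t(1-t)}&=\frac{\phi(1)-\phi(t)}{1-t}-\frac{\phi(t)-\phi(0)}t\\
&\le\phi(2)-\phi(1)-\phi(0)+\phi(-1)\\
&=2\Delta(z;\gamma(0),\gamma(2))+2\Delta(z;\gamma(-1),\gamma(1))\le4M .
\end{aligned}\tag{3}
$$

Now fix $x_1,\dots,x_n\in B(x,r)$, with empirical law $P$. On a line through $b_n$ and $S_n$, take the two points $z^\pm$ at distance $2r$ from $b_n$, with $S_n\in[b_n,z^+]$. They lie in $B(x,3r)$. The function $f=d(z^-,\cdot)^2-d(z^+,\cdot)^2$ satisfies $f(S_n)=8r\,d(S_n,b_n)$.

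By (3), for $p,q\in B(x,r)$,

$$
f(p\oplus_tq)-(1-t)f(p)-tf(q)=\Delta_t(z^+;p,q)-\Delta_t(z^-;p,q)\le4tM.
$$

Thus $kf(S_k)\le(k-1)f(S_{k-1})+f(x_k)+4M$. Summing over $k$ and using (2), we get

$$
f(S_n)\le\frac1n\sum_{k=1}^nf(x_k)+4M=e_P(z^-)-e_P(z^+)+4M\le6M.
$$

This proves the upper bound.

For the lower bound, take $p,z,z'\in B(x,r/3)$ with $w=d(z,z')>0$, and write $\Delta=\Delta(p;z,z')$. Choose geodesics $\alpha,\beta:[0,2]\to H$ from $p$ with $\alpha(1)=z$ and $\beta(1)=z'$. The points $u=\alpha(3/2)$ and $v=\beta(2)$ lie in $B(x,r)$. The two lists

$$
(p,u,u,v,v,v)\qquad\text{and}\qquad(p,v,v,v,u,u)
$$

have the same Fréchet mean. Their inductive means are $S=z\oplus_{1/2}v$ and $S'=\beta(3/2)\oplus_{1/3}u$.

Since $\beta(3/2)=z'\oplus_{1/2}v$, we have $d(S,\beta(3/2))\le w/2$. On the other hand, Lemma 1 gives

$$
d(S',\beta(3/2))=\frac{\ell(3/2)}3\ge\frac w2+\frac{\Delta}{3w}.
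$$

So $d(S,S')\ge\Delta/(3w)$. One of the two inductive means is therefore at distance at least $\Delta/(6w)\ge\Delta/(4r)$ from the Fréchet mean. Taking the supremum over $p,z,z'$ proves the lower bound.

Finally, replacing each entry of a list by $N$ consecutive copies changes neither mean. Hence there are lists $L_j$ whose discrepancies tend to $D_x(r)$ and whose lengths satisfy $n_{j-1}/n_j\to0$. For $n_{j-1}<k\le n_j$, let $x_k$ be the $k$-th entry of $L_j$. At time $n_j$, each mean is within $2rn_{j-1}/n_j$ of the corresponding mean of $L_j$. ∎

An extendable Hadamard space with zero slack is a Hilbert space [22, Section 3]. This gives the following answer to the question on general sequences in [12].

**Corollary 1.** *An extendable Hadamard space satisfies $d(S_n,b_n)\to0$ for every bounded sequence if and only if it is a Hilbert space.*

**Remark 1.** Weak convergence of the sequence, suggested in [12], does not suffice either. Glue countably many half-lines at their origins. In the last step of the proof, build $L_j$ from the unit points of three new half-lines. Every geodesic is contained in two half-lines, so the sequence converges weakly to the origin. Yet $d(S_{n_j},b_{n_j})\to1/3$.

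**Remark 2.** The upper bound needs extendability. At the centre of a tripod with legs of length $h\ll r$, the quantity $D_x(r)$ has order $h$, whereas $rK_x(3r)$ has order $h^2/r$.

We turn to Huber's contamination model [10]. Let $P$ have mean $x$ and support in $B(x,r)$, and write $P_{\varepsilon,y}=(1-\varepsilon)P+\varepsilon\delta_y$. Define the *tolerance*

$$
\varepsilon_P(s,r)=\sup\bigl\{\varepsilon:\ d(b(P_{\varepsilon,y}),x)\le s\text{ for some }y\text{ with }d(x,y)\ge r\bigr\}.
$$

This is the fraction of outliers that the mean can absorb, in its most resistant direction, while moving by at most $s$. It equals $s/r$ in a Hilbert space. In any extendable space it is at least $s/r$, because $b$ is 1-Lipschitz and $b(P_{\varepsilon,x})=x$.

We call $P$ *$\theta$-non-degenerate* if

$$
\mathbb E\,\bigl|d(X,u)^2-d(X,v)^2\bigr|\ge\theta\,r\,d(u,v)\qquad\text{for all }u,v\in B(x,r/2).
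$$

**Theorem 2.** *Let $H$ be extendable, $x\in H$ and $0<s\le r/2$. Let $P$ range over the laws with mean $x$ and support in $B(x,r)$. Then*

$$
\frac1{18}\Bigl(\frac sr+K_x(s,r)\Bigr)\ \le\ \sup_P\varepsilon_P(s,r)\ \le\ 4\Bigl(\frac sr+K_x(2s,r)\Bigr).
$$

*Two-point laws suffice for the lower bound. Moreover, every $\theta$-non-degenerate $P$ satisfies*

$$
\varepsilon_P(s,r)\ge\frac{\theta}{432}\,K_x(s/3).
$$

*Proof.* Write $F=F_P$ and $G(s)=\sup_{B(x,s)}F-F(x)$. We first show that

$$
\frac{G(s)}{6rs}\le\varepsilon_P(s,r)\le\frac{G(2s)}{rs}. \tag{4}
$$

Suppose that $z=b(P_{\varepsilon,y})\in B(x,s)$ and $d(x,y)\ge r$. Then $d(z,y)\ge r/2\ge s$. By convexity, the initial derivative of $F$ along $[z,y]$ is at most $G(2s)/s$. Minimality of $z$ gives $G(2s)/s\ge2\varepsilon\,d(z,y)\ge\varepsilon r$, which is the upper bound in (4).

For the lower bound, fix $z\in B(x,s)\setminus\{x\}$. For $\tau>0$, let $z_\tau$ minimize $F+\tau d(z,\cdot)^2$. Since $b$ is 1-Lipschitz, $z_\tau\in B(x,s)$, and $z_\tau\to z$ as $\tau\to\infty$. Put $g=\tau d(z_\tau,z)$. Differentiating along $[z_\tau,x]$ and using the convexity of $F$ gives

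$$
2gs\ge F(z_\tau)-F(x).
$$

In particular, $g>0$ for large $\tau$.

Extend $[z_\tau,z]$ beyond $z$ to a point $y$ with $d(z_\tau,y)=3r/2$. Then $d(x,y)\ge r$. Put $\lambda=2g/(3r)$. By first variation, $\lambda d(y,\cdot)^2$ and $\tau d(z,\cdot)^2$ have the same directional derivatives at $z_\tau$. Hence $z_\tau$ also minimizes the convex function $F+\lambda d(y,\cdot)^2$. In other words,

$$
z_\tau=b(P_{\varepsilon,y}),\qquad\varepsilon=\frac\lambda{1+\lambda},\qquad\lambda\ge\frac{F(z_\tau)-F(x)}{3rs}.
$$

The last fraction is at most 1, since $G(s)\le2rs+s^2$. So $\varepsilon$ is at least half of it. Letting $\tau\to\infty$ and optimizing over $z$ proves (4).

It remains to estimate $G$. For $u\in B(x,2s)$, apply (2) to $u$ and a reflection of $u$ through $x$. This gives

$$
G(2s)\le4s^2+4rsK_x(2s,r),
$$

and the upper bound of the theorem follows.

Next, take $p\in B(x,r)$ and $z,z'\in B(x,s)$ with midpoint $m$. Let $P=\frac12(\delta_p+\delta_{p^-})$, where $p^-$ is a reflection of $p$ through $x$. Then

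$$
G(s)\ge\tfrac12\bigl(F(z)+F(z')\bigr)-F(m)\ge\tfrac12\Delta(p;z,z').
$$

The variance inequality also gives $G(s)\ge s^2$. So $\sup_PG(s)\ge\frac13\bigl(s^2+rsK_x(s,r)\bigr)$, which proves the lower bound.

Finally, let $P$ be $\theta$-non-degenerate, and take any $x_1,\dots,x_n\in B(x,s)$. For $u\in\{S_n,b_n\}$, the random variable

$$
\frac1n\sum_{k=1}^nd(X,x_k)^2-d(X,u)^2
$$

is non-negative by Jensen's inequality. Its expectation is at most $G(s)$. Subtracting the two variables gives

$$
\theta r\,d(S_n,b_n)\le\mathbb E\,\bigl|d(X,S_n)^2-d(X,b_n)^2\bigr|\le2G(s).
$$

By Theorem 1, $G(s)\ge\theta rsK_x(s/3)/72$. Now apply (4). ∎

The last step links the two questions of [12]. Wherever the inductive mean depends strongly on the order of the data, the Fréchet mean of every non-degenerate law resists contamination in some direction.

**Remark 3.** If $H$ is locally compact and extendable, every law with support equal to $B(x,r)$ is non-degenerate. To see this, extend $[u,v]$ beyond $v$ by $r/4$ to a point $q$. For $X\in B(q,r/16)$, convexity gives $d(X,u)-d(X,v)\ge d(u,v)/2$, and $d(X,v)\ge3r/16$. So we may take

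$$
\theta=\tfrac3{16}\inf_{q\in B(x,3r/4)}P(B(q,r/16)),
$$

which is positive by compactness.

Resistance to *all* contaminations requires curvature in all directions, since a flat factor offers no resistance. For symmetric noise, the relevant quantity is an average slack, analogous to Ricci curvature. Call $P$ *symmetric about $x$* if there is a pair $X,X^-$, each with law $P$, whose midpoint is almost surely $x$.

**Proposition 1.** *Let $H$ be extendable, and let $P$ be symmetric about $x$ with support in $B(x,r)$. For $0<s\le r/2$, put*

$$
\gamma=\frac sr+\frac1{rs}\inf_{d(z,x)=s}\mathbb E\,\Delta(z;X,X^-),\qquad\lambda=\frac\varepsilon{1-\varepsilon}.
$$

*If $\lambda<\gamma/2$, then $d(b((1-\varepsilon)P+\varepsilon Q),x)<s$ for every law $Q$ on $B(x,r)$. If $\lambda>2\gamma$, this distance exceeds $s/2$ for some such $Q$.*

*Proof.* By (1), $rs\gamma$ is the infimum of $F_P-F_P(x)$ on the sphere of radius $s$ about $x$. Suppose the contaminated mean $z$ has $\rho=d(z,x)\ge s$. Convexity and minimality give

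$$
\rho r\gamma\le F_P(z)-F_P(x)\le\lambda\bigl(F_Q(x)-F_Q(z)\bigr)\le2\lambda r\rho.
$$

This proves the first claim.

If $\lambda>2\gamma$, choose $u$ on the sphere with $F_P(u)-F_P(x)<\lambda rs/2$. Extend $[x,u]$ to a point $y$ with $d(x,y)=r$. For $z\in B(x,s/2)$,

$$
F_P(z)+\lambda d(z,y)^2\ge F_P(x)+\lambda(r-s/2)^2>F_P(u)+\lambda(r-s)^2.
$$

So no such $z$ is the contaminated mean for $Q=\delta_y$. ∎

## 3 Means in Spaces of Bounded Curvature

We now recover Alexandrov's lower curvature bounds from means. Fix $\kappa\ge0$. We need two known results.

The first is function comparison [1]. A Hadamard space has curvature $\ge-\kappa$ if and only if the following holds for every unit speed geodesic $c$ and every $p$ not on $c$. The convex function $f=d(p,c(\cdot))$ has a locally Lipschitz derivative, and

$$
f''\le(1-f'^2)\sqrt\kappa\coth(\sqrt\kappa f)\quad\text{almost everywhere}. \tag{5}
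$$

For $\kappa=0$, read $\sqrt\kappa\coth(\sqrt\kappa f)$ as $1/f$. By the globalization theorem [1], it suffices to check this in small balls.

The second is the Lang–Schroeder–Sturm inequality [14, 21]. Put $\langle p,q\rangle_x=d(x,p)d(x,q)\cos\angle_x(p,q)$. If the curvature is bounded below, then $\sum_{i,j}a_ia_j\langle p_i,p_j\rangle_x\ge0$ for all points $p_i$ and weights $a_i\ge0$.

The inequality has a well-known consequence; see [15]:

$$
\text{if the curvature is bounded below, all directional derivatives of }F_P\text{ vanish at }b(P). \tag{6}
$$

Indeed, at $x=b(P)$, minimality gives $\mathbb E\langle X,y\rangle_x\le0$ for all $y$. By sampling, the inequality extends to the measure $P+\tau\delta_y$. It gives $2\tau\,\mathbb E\langle X,y\rangle_x+\tau^2d(x,y)^2\ge0$, and we let $\tau\downarrow0$.

The next lemma removes the angular factor $1-f'^2$ from (5) without losing the constant.

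**Lemma 2.** *For a Hadamard space $H$, the following are equivalent.*

*(a) $H$ has curvature $\ge-\kappa$.*

*(b) For every $p$ and every unit speed geodesic $c$, the function $u=d(p,c(\cdot))^2$ satisfies $u''\le2+\frac{2\kappa}3u$ in the sense of distributions.*

*(c) For all $y,p,q\in H$ and $0<t<1$,*

$$
\Delta_t(y;p,q)\le\frac\kappa3\,d(y,p\oplus_tq)^2\,\bigl((1-t)d(y,p)^2+t\,d(y,q)^2\bigr).
$$

*Proof.* If $p$ lies on $c$, then $u''=2$, so we ignore this case.

(a)⇒(b). Use (5) and the inequality $v\coth v\le1+v^2/3$.

(b)⇒(c). Let $m=p\oplus_tq$, and assume $p\ne q$ and $y\ne m$. Along $[p,q]$, the function $d(y,\cdot)^2$ is convex and semiconcave, hence differentiable at $m$. By first variation,

$$
\cos\angle_m(y,p)+\cos\angle_m(y,q)=0.
$$

So $F=(1-t)d(p,\cdot)^2+t\,d(q,\cdot)^2$ has initial derivative zero along $[m,y]$. It increases along this segment, so (b) bounds its second derivative by $2+\frac{2\kappa}3F(y)$. Integrating twice and using (1) gives (c).

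(c)⇒(b). Let $x=c(0)$, $a=d(p,x)$ and $y_\pm=c(\pm w)$, with $w$ small. Put $t=w^{3/2}/a$ and $m=x\oplus_tp$. Expanding the definitions gives

$$
t\,\Delta(p;y_+,y_-)=\Delta(m;y_+,y_-)+\tfrac12\Delta_t(y_+;x,p)+\tfrac12\Delta_t(y_-;x,p).
$$

By (c), the right-hand side is at most

$$
\frac\kappa3(w+w^{3/2})^2\bigl(w^3+w^2+t(a+w)^2\bigr).
$$

Since $w^2/t\to0$, we obtain $\Delta(p;y_+,y_-)\le\frac\kappa3a^2w^2+o(w^2)$. Also,

$$
u(w)+u(-w)-2u(0)=2w^2+2\Delta(p;y_+,y_-). \tag{7}
$$

So the upper symmetric second derivative of $u$ is at most $2+\frac{2\kappa}3u$ at every interior point. As $u$ is continuous, Schwarz's concavity criterion yields (b).

(b) and (c)⇒(a). By (b) and convexity, $u'$ is locally Lipschitz. Consider a time, say $0$, at which $u'$ is differentiable. Put $x=c(0)$ and $a=d(p,x)$. Orient $c$ so that its angle $\omega$ with $[x,p]$ has $\cos\omega\ge0$. We claim that

$$
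u''(0)\le2+\frac{2\kappa}3a^2\sin^2\omega. \tag{8}
$$

If $\cos\omega=0$, this is (b). Otherwise, put $y=c(w)$, $t=(w\cos\omega)/a$ and $m=x\oplus_tp$. First variation, the NPC inequality and (b), applied to $d(m,c(\cdot))^2$, give

$$
d(m,y)^2=w^2\sin^2\omega+O(w^4).
$$

Substituting this into the definition of $\Delta_t$, we find

$$
\Delta_t(y;x,p)=t\bigl(u(w)-a^2-w^2+2aw\cos\omega\bigr)+O(w^4).
$$

By (c), the left-hand side is at most $t\bigl(\frac\kappa3a^2w^2\sin^2\omega+o(w^2)\bigr)$. Dividing by $tw^2$ proves (8).

For $f=\sqrt u$, inequality (8) reads $f''\le(1-f'^2)(1/f+\kappa f/3)$. Given $\kappa'>\kappa$, this implies (5) with $\kappa'$ whenever $f$ is small enough. By globalization, $H$ has curvature $\ge-\kappa'$. Let $\kappa'\downarrow\kappa$. ∎

For a law $P$ with mean $x$ and a point $y\ne x$, define

$$
\iota(P,y)=\limsup_{\varepsilon\downarrow0}\frac{d(x,y)-d(b(P_{\varepsilon,y}),y)}{\varepsilon\,d(x,y)}.
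$$

This is the normalized component of Hampel's influence function [8] in the direction of the outlier. It lies in $[0,1]$. It equals 1 in Hilbert spaces, and it equals 0 if small contaminations at $y$ leave the mean unchanged.

**Theorem 3.** *For every Hadamard space $H$ and every $\kappa\ge0$, the following are equivalent.*

*(i) $H$ has curvature $\ge-\kappa$.*

*(ii) For every law $P$ and every $y\ne b(P)$,*

$$
\iota(P,y)\ge\frac1{1+\frac\kappa3\operatorname{Var}(P)}.
$$

*(iii) The bound in (ii) holds for all laws with at most three support points.*

*Proof.* Fix $P$ and $y\ne x=b(P)$, and write $F=F_P$. For $\lambda\ge0$, put

$$
P_\lambda=\frac{P+\lambda\delta_y}{1+\lambda},\qquad R_\lambda=d(b(P_\lambda),y),\qquad V(\lambda)=\min_z\bigl(F(z)+\lambda d(z,y)^2\bigr).
$$

The function $\lambda\mapsto R_\lambda$ is locally Lipschitz and tends to zero at infinity. The function $V$ is concave, with supergradient $R_\lambda^2$ at $\lambda$. Also, $F(b(P_\lambda))\le V(\lambda)\le F(y)$. Hence

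$$
V(\lambda)=F(x)+\int_0^\lambda R_\tau^2\,d\tau,\qquad F(y)=F(x)+\int_0^\infty R_\tau^2\,d\tau. \tag{9}
$$

Assume (i), and put $A=1+\frac\kappa3\operatorname{Var}(P)$. Let $c$ be the unit speed geodesic from $x$ to $y$. By (6) and Lemma 2(b),

$$
F(c(h))\le F(x)+Ah^2+o(h^2).
$$

Taking $h=\lambda R_0/A$ gives

$$
V(\lambda)\le F(x)+\lambda R_0^2-\lambda^2R_0^2/A+o(\lambda^2).
$$

Suppose that $\iota(P,y)<j<1/A$. Then $R_\tau\ge R_0(1-j\tau)$ for small $\tau$. By (9), $V(\lambda)\ge F(x)+\lambda R_0^2-j\lambda^2R_0^2$ for small $\lambda$, a contradiction. So (ii) holds, and with it (iii).

Assume (iii), and take $P=(1-t)\delta_p+t\delta_q$. Each $P_\lambda$ has at most three support points, and $\operatorname{Var}(P_\lambda)\le F(y)/(1+\lambda)$. The law $P_{\lambda+h}$ is the contamination of $P_\lambda$ at $y$ with $\varepsilon=h/(1+\lambda+h)$. Put $\eta=\frac\kappa3F(y)$. At almost every $\lambda$ with $R_\lambda>0$,

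$$
\frac{dR_\lambda}{d\lambda}=-\frac{\iota(P_\lambda,y)}{1+\lambda}\,R_\lambda\le-\frac{R_\lambda}{1+\lambda+\eta}.
$$

Thus $R_\lambda\le R_0(1+\eta)/(1+\lambda+\eta)$. Now (9) gives $F(y)-F(x)\le(1+\eta)R_0^2$. By (1), this is Lemma 2(c), so (i) holds. ∎

Closed balls are Hadamard spaces, so the theorem localizes.

**Corollary 2.** *In a Hadamard space with more than one point, the least $\kappa\in[0,\infty]$ for which $B(x,r)$ has curvature $\ge-\kappa$ equals*

$$
\sup_{P,\,y}\ \frac3{\operatorname{Var}(P)}\Bigl(\frac1{\iota(P,y)}-1\Bigr).
$$

*The supremum is over non-Dirac laws $P$ on the ball and points $y\ne b(P)$ of the ball.*

We next compare four numbers in $[0,\infty]$. Let $\kappa_0$ be the least $\kappa$ for which $H$ has curvature $\ge-\kappa$, and put

$$
\kappa_1=\sup_{x,r}\frac{K_x(r)}{r^2},\qquad\kappa_2=\sup_{x,r}\frac{D_x(r)}{r^3},
$$

$$
\kappa_3=\sup_{P,r}\frac1{r^4}\Bigl(\operatorname{Var}(P)-\limsup_{n\to\infty}n\,\mathbb E\,d(b_n,b(P))^2\Bigr).
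$$

In $\kappa_3$, the law $P$ is supported on at most four points of a ball of radius $r$, and $b_n$ is computed from an i.i.d. sample.

**Theorem 4.** *There is a universal constant $C$ such that, in every extendable Hadamard space, $\kappa_i\le C\kappa_j$ for all $i,j\in\{0,1,2,3\}$.*

The main difficulty is that $\kappa_1$ bounds the slack only by the fourth power of the diameter. Lemma 2 needs much more for thin triangles. We bridge the gap with a discrete parallel transport by reflections. This construction is known as Schild's ladder, and it also underlies Nikolaev's work on spaces of bounded curvature [2].

*Proof.* Theorem 1 compares $\kappa_1$ with $\kappa_2$, and Lemma 2(c) gives $\kappa_1\le\frac{16}3\kappa_0$. Three estimates remain. In each we may assume that the right-hand side is finite.

**Step 1: $\kappa_0\le C\kappa_1$.** For finitely supported signed measures of total mass zero, define the bilinear form

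$$
\langle\nu,\nu'\rangle=-\frac12\iint d^2\,d\nu\,d\nu'.
$$

This is the quasilinearization of Berg and Nikolaev [3]. With $\overrightarrow{uv}=\delta_v-\delta_u$, we have $\langle\overrightarrow{uv},\overrightarrow{uv}\rangle=d(u,v)^2$. In a Hadamard space, $\langle\overrightarrow{uv},\overrightarrow{pq}\rangle\le d(u,v)d(p,q)$ by [3]. If $m$ is the midpoint of $p$ and $q$, then

$$
\langle\delta_p+\delta_q-2\delta_m,\overrightarrow{uv}\rangle=\Delta(u;p,q)-\Delta(v;p,q). \tag{10}
$$

Fix a unit speed geodesic $c$ and a point $p$ not on it. Let $z=c(w/2)$ and $z'=c(-w/2)$, with $w$ small. Put

$$
N=\bigl\lceil\max\{d(p,z),d(p,z')\}/w\bigr\rceil,\qquad\eta=\kappa_1(5w)^4.
$$

Every triple in a ball of radius $5w$ has $\Delta\le\eta$. For small $w$, we also have $4(N+1)\eta\le7w^2$.

Choose geodesics $\alpha,\beta$ from $p$ with $\alpha(1)=z$ and $\beta(1)=z'$. Put $\alpha_k=\alpha(k/N)$ and $\beta_k=\beta(k/N)$ for $0\le k\le N+1$. Consecutive points on either geodesic are at distance at most $w$. For $k\le N$, we have $d(\alpha_k,\beta_k)\le w$. The number $\ell=d(\alpha_{N+1},\beta_{N+1})$ lies in $[w,3w]$.

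Set $v_{N+1}=\beta_{N+1}$. Going backwards, let $m_k$ be the midpoint of $\alpha_k$ and $v_{k+1}$, and let $v_k$ be a reflection of $\alpha_{k+1}$ through $m_k$. Put $W_k=\overrightarrow{\alpha_kv_k}$ and $J_k=\overrightarrow{\alpha_k\beta_k}$. Then

$$
W_{k+1}-W_k=(\delta_{\alpha_k}+\delta_{v_{k+1}}-2\delta_{m_k})-(\delta_{\alpha_{k+1}}+\delta_{v_k}-2\delta_{m_k}).
$$

If $d(\alpha_{k+1},v_{k+1})\le4w$, then $d(\alpha_{k+1},v_k)\le5w$ by convexity. In that case, (10) gives

$$
|\langle W_{k+1}-W_k,\overrightarrow{uv}\rangle|\le2\eta\qquad\text{for }u,v\in B(\alpha_{k+1},5w). \tag{11}
$$

Testing against $W_k$ and $W_{k+1}$, we find

$$
|d(\alpha_{k+1},v_{k+1})^2-d(\alpha_k,v_k)^2|\le4\eta. \tag{12}
$$

By backward induction, $d(\alpha_k,v_k)^2\le9w^2+4(N+1)\eta\le16w^2$. So (11) and (12) hold for all $k$.

Let $f_k=\langle J_k,W_k\rangle$. By (10) and (11), for $1\le k\le N$,

$$
\begin{aligned}
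f_{k+1}-2f_k+f_{k-1}={}&\langle J_{k+1}-2J_k+J_{k-1},W_k\rangle\\
&+\langle J_{k+1},W_{k+1}-W_k\rangle+\langle J_{k-1},W_{k-1}-W_k\rangle\le6\eta.
\end{aligned}
$$

Multiply by $k$ and sum. Since $f_0=0$,

$$
Nf_{N+1}-(N+1)f_N\le3N(N+1)\eta.
$$

Here $f_{N+1}=\ell^2$, and (12) gives $f_N\le w\sqrt{\ell^2+4\eta}\le w\ell+2\eta$. Therefore

$$
\ell\bigl(N\ell-(N+1)w\bigr)\le(N+1)(3N+2)\eta\le10N^2\eta.
$$

By Lemma 1 with $t=1+1/N$, the left-hand side is at least $2\Delta(p;z,z')$. As $w\to0$, we have $Nw\to d(p,c(0))$. Hence

$$
\Delta(p;z,z')\le5^5\kappa_1\,d(p,c(0))^2w^2+o(w^2).
$$

By (7) and Schwarz's criterion, Lemma 2(b) holds with $\kappa=12\cdot5^5\kappa_1$.

**Step 2: $\kappa_1\le C\kappa_3$.** We use a maximum principle on the simplex of weights. Fix $y_1,\dots,y_k$ in a ball of radius $r$, where $k\le4$, and put $\eta=\kappa_3r^4$. For a probability vector $w$, let $P_w=\sum_iw_i\delta_{y_i}$ and

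$$
\Phi(w)=\frac12\sum_{i,j}w_iw_j\,d(y_i,y_j)^2-\operatorname{Var}(P_w)=\frac12\sum_iw_i\,e_{P_w}(y_i).
$$

The function $\Phi$ is continuous and non-negative. It vanishes if at most two weights are positive.

Let $\hat w$ be the empirical frequencies of $n$ independent draws from $w$. Replacing $w$ by $\hat w$ and taking expectations multiplies the double sum by $1-1/n$. The variance inequality for $P_{\hat w}$, evaluated at $b(P_w)$, gives

$$
\mathbb E\operatorname{Var}(P_{\hat w})\le\operatorname{Var}(P_w)-\mathbb E\,d(b_n,b(P_w))^2.
$$

Together with the definition of $\kappa_3$, these facts imply

$$
\liminf_{n\to\infty}n\bigl(\Phi(w)-\mathbb E\,\Phi(\hat w)\bigr)\le\Phi(w)+\eta. \tag{13}
$$

For $k\in\{3,4\}$, put $a=1/(k-1)$, $\psi(w)=(w_1\cdots w_k)^a$ and $T=\sum_i1/w_i\ge k^2$. At an interior point, Taylor's formula gives

$$
\Lambda\psi:=\lim_{n\to\infty}n\bigl(\psi(w)-\mathbb E\,\psi(\hat w)\bigr)=\frac\psi2\bigl(a(1-a)T+ka(ka-1)\bigr).
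$$

So $\Lambda\psi-\psi$ equals $\psi(T-5)/8$ for $k=3$, and $\psi(T-7)/9$ for $k=4$. Since $\psi T\ge(\max_iw_i)^a\ge1/2$, both expressions are at least $1/36$.

Let $B$ exceed the maximum of $\Phi$ on the boundary of the simplex. If $\Phi>B$ somewhere, then $(\Phi-B)/\psi$ has a positive maximum $M$ at an interior point $w$. Thus $\Phi\le B+M\psi$ everywhere, with equality at $w$. By (13),

$$
M\Lambda\psi(w)\le B+M\psi(w)+\eta.
$$

So $M\le36(B+\eta)$, and in all cases $\Phi\le37(B+\eta)$. Applying this first for $k=3$ and then for $k=4$ gives $\Phi\le C\eta$.

Now take $p,z,z'\in B(x,r/3)$. Let $m$ be the midpoint of $z$ and $z'$, and let $p^-\in B(x,r)$ be a reflection of $p$ through $m$. The uniform law on $z,z',p,p^-$ has mean $m$, and its excess at $p$ is $\frac12\Delta(p;z,z')$. Hence $\Delta(p;z,z')\le16\Phi\le16C\kappa_3r^4$, as required.

**Step 3: $\kappa_3\le C\kappa_0$.** Let $P$ be finitely supported in a ball of radius $r$, and put $x=b(P)$. The completed tangent cone at $x$ has curvature both $\le0$ and $\ge0$. It is therefore a closed convex cone in a Hilbert space; see [1, 15].

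Let $Z$ be the average of the vectors $\log_xX_1,\dots,\log_xX_n$ in this cone. By (6), these vectors are centred, so $\mathbb E|Z|^2=\operatorname{Var}(P)/n$. Let $F_n$ be the Fréchet function of the sample, and put $A=1+\frac{16}3\kappa_0r^2$. By Lemma 2(b), the second derivative of $F_n$ along unit speed geodesics in $B(x,2r)$ is at most $2A$.

Follow geodesics from $x$ whose directions approach that of $Z$, for the distance $|Z|/A\le2r$. This gives $F_n(x)-F_n(b_n)\ge|Z|^2/A$. On the other hand, (6) at $b_n$ gives $F_n(x)-F_n(b_n)\le A\,d(b_n,x)^2$. Hence, for every $n$,

$$
n\,\mathbb E\,d(b_n,x)^2\ge\frac{\operatorname{Var}(P)}{A^2}\ge\operatorname{Var}(P)-2(A-1)r^2.
$$

So $\kappa_3\le\frac{32}3\kappa_0$. ∎

Berestovskij and Nikolaev [2] showed that a locally compact length space with locally extendable geodesics and two-sided curvature bounds is a Riemannian manifold. Its metric tensor is of class $C^{1,\alpha}$ for every $\alpha<1$. Since the lower bound in Theorem 1 uses only six points, we obtain a regularity statement.

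**Corollary 3.** *Let $H$ be a locally compact extendable Hadamard space. Suppose that $\kappa_3<\infty$, or that there is a constant $c$ with*

$$
d(S_6,b_6)\le c\,\operatorname{diam}\{x_1,\dots,x_6\}^3
$$

*for all lists of six points. Then $H$ is a Riemannian manifold of bounded Alexandrov curvature, with a metric tensor of class $C^{1,\alpha}$ for every $\alpha<1$.*

## 4 Examples

We evaluate the bounds for the two geometries simulated in [12]. The symbol $\asymp$ denotes equality up to universal factors.

Consider first an open book with at least three sheets. If $x$ lies on the spine, take $z,z',p$ on three different sheets, along rays from $x$ perpendicular to the spine, at distances $s,s,r$. Then $\Delta(p;z,z')=2rs$, so $2\le K_x(s,r)\le4$ at all scales.

If $x$ has distance $h>0$ from the spine, then $K_x(s,r)=0$ for $s\le h$, because any two sheets form a convex Euclidean subspace. By Theorem 2, the tolerance has the Euclidean order $s/r$ as long as $s\le h/2$.

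Next consider positive definite matrices of size at least two, with the metric $\|\log(B^{-1/2}AB^{-1/2})\|_F$. The sectional curvature lies in $[-1/2,0]$, and every point lies in a totally geodesic plane of curvature $-1/2$. Inequality (5) and the bound $K_x\le4$ control $K_x$ from above. The hyperbolic Pythagorean theorem, applied to isosceles triangles, controls it from below. The result is

$$
K_x(s,r)\asymp\min\{s,1\}\min\{r,1\},
$$

uniformly in the size of the matrices. Theorems 1 and 2 then give the following orders, for $s\le r/2$.

| Space | $D_x(r)$ | $\sup_P\varepsilon_P(s,r)$ |
|---|---|---|
| Hilbert space | $0$ | $s/r$ |
| Positive definite matrices, $r\le1$ | $r^3$ | $s/r$ |
| Positive definite matrices, $r\ge1$ | $r$ | $\min\{s,1\}$ |
| Open book, $x$ on the spine | $r$ | $1$ |

The difference between matrices and open books is thus a matter of scale. For suitable widely spread matrix data, a fixed fraction of suitably placed outliers at distance at least $r$ moves the mean by a bounded amount, however large $r$ is.

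## 5 Discussion

In extendable Hadamard spaces, one geometric quantity governs both the resistance of the Fréchet mean to outliers and the dependence of the inductive mean on the order of the data. A uniform quadratic bound on this quantity is equivalent to a lower curvature bound.

Curvature alone cannot decide whether a given asymmetric law resists all contaminations. On a tripod, put the weights $(1/3,1/3,1/3)$ or $(1/2,1/4,1/4)$ on the three unit points. The two laws have the same support and the same mean. The first mean is unaffected by small contaminations on this support, while the second moves as soon as mass is added to the first leg. This is why Proposition 1 assumes symmetry.

Two questions remain open here. Theorem 3 needs no extension of geodesics, but our proof of Theorem 4 does, and we do not know whether that assumption can be removed. Also, for a fixed non-degenerate law, Theorem 2 bounds the tolerance from below by $K_x(s/3)$ and from above by $s/r+K_x(2s,r)$, up to constants. Identifying the exact order between these bounds for laws with a density would give a finer description of intermediate singularities.
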